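# DISTRIBUTED OPTIMIZATION WITH A NEARLY LINEAR NODE: ENERGY VERSUS NONLINEAR OPERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nodes minimize a strictly convex quadratic function of two coupled scalar variables by signaling over Gaussian channels. Razavi and Luo showed that a class of linear analog algorithms needs energy $\Omega(\epsilon^{-1})$ to reach mean square error $\epsilon$. We determine how much nonlinearity it takes to do better, when the Hessian is known and each node holds one Gaussian linear coefficient.

A node has *order* $K$ if its signals are fixed affine functions of the values it has received and of $K$ numbers that it may compute in any causal way. Linear nodes have order one, and final estimators are unrestricted. If one node has order $K$, the total energy is at least $\sigma^2K((v/\epsilon)^{1/K}-1)$, whatever the other node does and however many rounds are used. Here $\sigma^2$ is the noise variance and $v$ measures the coupling. Two nodes of order $K$ attain this bound within an absolute constant for all $K$ and all $\epsilon\le v/e$. For fixed $K$ it is asymptotically exact if the partner may have order $2K$.

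In contrast, if the $K$ numbers come from a fixed list of semialgebraic operations, such as products and comparisons, the energy remains $\Omega(\epsilon^{-1})$, even with an unrestricted partner.

***Index Terms*—** Distributed optimization, Energy constraint, Noisy feedback, Nonlinear processing, O-minimality

## 1. INTRODUCTION

Consider a network whose nodes jointly minimize a convex quadratic cost. Each node controls one variable, holds part of the data, and pays for the energy that it puts on noisy links. We ask how the energy needed for mean square error $\epsilon$ depends on the processing that the nodes can perform.

The question is relevant to sensor networks with unequal nodes. A cheap sensor may have linear filters and a few nonlinear elements, while its neighbor has a full digital modem. One might hope that the neighbor can compensate for the sensor through feedback, or that a few nonlinear elements become powerful when combined with many rounds of linear interaction.

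Razavi and Luo [10] proved an $\Omega(\epsilon^{-1})$ energy bound for stochastic gradient algorithms with a family of linear messages. With Zhang, they extended it to strongly convex costs and gave a digital scheme with energy $O(\log^2\epsilon^{-1})$ [11]. The closest converse in communication theory is due to Elias [7] and Butman [2]: if both terminals are linear, the delivered signal-to-noise ratio is at most the sum of the forward and feedback ratios. Nam et al. [9] show that this is asymptotically tight. Linear codes with noisy feedback have zero rate [3, 8], an obstacle that Ben-Yishai and Shayevitz [1] overcome with a modulo operation in every round. Without feedback, Ziv [14] showed that rescaling a fixed smooth modulator cannot make the error decay faster than the inverse energy. We know of no converse that accounts for the number of nonlinear operations in an interactive scheme.

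We make two contributions, both for Gaussian noise and data and a known Hessian.

* We find the minimum energy, within an absolute constant, when one node may feed only $K$ arbitrarily computed numbers into an otherwise linear transmitter (Theorems 1 and 3). It runs from $\Theta(\epsilon^{-1})$ through $\Theta(\epsilon^{-1/K})$ to $\Theta(\log\epsilon^{-1})$. For fixed $K$ and a partner of order $2K$ or more, we also find the leading constant. The Elias–Butman bound is the case of $K=1$ with a linear partner.
* We show that the bound of [10] does not rest on linearity. It persists if one node is limited to a fixed list of globally subanalytic operations, a class containing all semialgebraic ones (Theorem 2). Yet two unbounded roundings at that node reduce the energy to $O(\epsilon^{-1/2})$.

Vectors are bold, and information is in nats. The symbols $C_1,C_2,\ldots$ denote positive constants, and $\boldsymbol\delta_t$ is the $t$-th coordinate vector.

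## 2. ALGORITHM FRAMEWORK

Let $f(\mathbf x)=\frac12\mathbf x^TA\mathbf x+\mathbf b^T\mathbf x$ on $R^2$, with $A\succ0$ and $a_{1,2}\ne0$. Both nodes know $A$, which only strengthens the lower bounds. Node $S_i$ alone knows $b_i$, and $b_1,b_2$ are independent standard Gaussians. Some average or worst case over $\mathbf b$ is necessary, because a general algorithm could have one answer built in. The minimizer is $\mathbf x^*=-A^{-1}\mathbf b$. Put

$$v:=(A^{-1})_{2,1}^2=\frac{a_{1,2}^2}{(\det A)^2},\qquad \Phi_K(\epsilon):=\sigma^2K\left((v/\epsilon)^{1/K}-1\right).$$

**A. Communication scheme:** The slots $1,\ldots,T$ are divided in advance into sets $\mathcal T_1,\mathcal T_2$, and $T$ is arbitrary. In slot $t\in\mathcal T_i$, node $S_i$ sends $y(t)$ and the other node receives

$$r(t)=y(t)+n(t),\tag{1}$$

where the $n(t)$ are i.i.d. $N(0,\sigma^2)$. Simultaneous transmissions are listed one after the other. The total energy is $E_{com}=E\|\mathbf y\|^2$, which we may assume finite.

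**B. Local computation scheme:** Let $\omega_i$ consist of $b_i$ and any private randomness of $S_i$. The variables $\omega_1,\omega_2,\mathbf n$ are independent. Each signal of $S_i$, and its final output $\hat x_i$, is a measurable function of $\omega_i$ and of what $S_i$ has received so far. As in [10], the algorithm computes an $\epsilon$-minimizer if $E\|\hat{\mathbf x}-\mathbf x^*\|^2\le\epsilon$.

We say that $S_1$ has **order $K$** if there are fixed times $t_1\le\cdots\le t_K$ and fixed coefficients such that

$$y(t)=p_t+\sum_{j:\,t_j\le t}\beta_{t,j}\,g_j+\sum_{s\in\mathcal T_2,\ s<t}\alpha_{t,s}\,r(s),\qquad t\in\mathcal T_1,\tag{2}$$

where $g_j$ is any real measurable function of $\omega_1$ and of the values received by $S_1$ before $t_j$. The order of $S_2$ is defined likewise. The schedule, coefficients and functions may all depend on $A$ and $\epsilon$. The outputs $\hat x_i$ are not restricted.

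Every algorithm in [10] has order one, with $g_1=b_1$. A node that applies $k$ nonlinear real-valued operations to its data and received values, along with any amount of linear processing, has order $k+1$.

## 3. NONLINEARITY AND REQUIRED COMMUNICATION ENERGY

Let $V$ denote everything that $S_2$ knows at the end. In all proofs we rescale the signals so that $\sigma=1$.

**Theorem 1** *Suppose that $S_1$ has order $K$ and $S_2$ is unrestricted.*

(a) *For any distributions of the independent variables $\omega_1,\omega_2$,*

$$I(\omega_1;V)\le\frac K2\ln\left(1+\frac{E_{com}}{K\sigma^2}\right).\tag{3}$$

(b) *In the model of Section 2, computing an $\epsilon$-minimizer requires $E_{com}\ge\Phi_K(\epsilon)$.*

Thus the entire interaction conveys no more than $K$ channel uses that share the energy of both nodes.

**Proof (a)** We reveal the record of $S_2$ one linear functional at a time. Only $K$ of these functionals will carry information, and their directions will be orthonormal.

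Let $\mathbf w^i\in R^T$ be the record of $S_i$: its $t$-th entry is $y(t)$ if $S_i$ sends in slot $t$, and $r(t)$ otherwise. By (1), $\mathbf z:=\mathbf w^2-\mathbf w^1$ has entries $\pm n(t)$. It is therefore a standard Gaussian vector independent of $(\omega_1,\omega_2)$. If $D$ is the coordinate projection onto $\mathcal T_2$, then

$$\mathbf y=\mathbf w^1+D\mathbf z.\tag{4}$$

List the numbers $g_j$ and $r(s)$, $s\in\mathcal T_2$, in order of time, placing $g_j$ before $r(s)$ when $t_j\le s$. Call them $\mu_1,\ldots,\mu_N$, with times $\tau_1\le\cdots\le\tau_N$. By (2),

$$\mathbf w^1=\mathbf p+\sum_{i=1}^N\mu_i\mathbf c_i\tag{5}$$

for fixed vectors $\mathbf p,\mathbf c_i$, where $\mathbf c_i$ vanishes before slot $\tau_i$. If $\mu_i$ is a received value, then $\mathbf c_i$ equals one in slot $\tau_i$ and every other $\mathbf c_l$ vanishes there.

Let $U_i=\mathrm{span}\{\mathbf c_{i+1},\ldots,\mathbf c_N\}$, let $P_i$ be the orthogonal projection onto $U_i^\perp$, and put

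$$V_i=(\omega_2,P_i\mathbf w^2),\qquad i=0,\ldots,N.$$

Then $V_{i-1}$ is a function of $V_i$, and $V_N$ is equivalent to $V$. Also $V_0=(\omega_2,P_0(\mathbf p+\mathbf z))$ is independent of $\omega_1$. The chain rule gives

$$I(\omega_1;V)=\sum_{i=1}^NI(\omega_1;V_i\mid V_{i-1}).\tag{6}$$

*Case 1: $\mu_i$ is a received value.* All vectors in $U_{i-1}$ vanish before $\tau_i$. Hence $V_{i-1}$ determines $\omega_2$ and the record of $S_2$ before $\tau_i$. These determine the signal $\boldsymbol\delta_{\tau_i}^T\mathbf w^2$ that $S_2$ sends in that slot, whatever its rule is. The vector $\boldsymbol\delta_{\tau_i}$ lies in $U_i^\perp$ but not in $U_{i-1}^\perp$, so $U_i^\perp=U_{i-1}^\perp+R\boldsymbol\delta_{\tau_i}$. Thus $V_i$ is a function of $V_{i-1}$, and the term in (6) is zero.

*Case 2: $\mu_i$ is one of the $g_j$.* If $U_{i-1}=U_i$, the term is again zero. Otherwise choose a unit vector $\mathbf e_i\in U_{i-1}\cap U_i^\perp$. Then $V_i$ is equivalent to $(V_{i-1},\xi_i+\nu_i)$, where

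$$\xi_i=\mathbf e_i^T\mathbf w^1=\mathbf e_i^T\Big(\mathbf p+\sum_{l\le i}\mu_l\mathbf c_l\Big),\qquad \nu_i=\mathbf e_i^T\mathbf z.$$

By causality, $\mu_1,\ldots,\mu_i$, and hence $\xi_i$, are functions of $\omega_1,\omega_2$ and the entries of $\mathbf z$ before $\tau_i$. Since $\mathbf e_i$ vanishes before $\tau_i$, those entries are shared by $\tilde{\mathbf z}:=\mathbf z-\nu_i\mathbf e_i$. Moreover,

$$P_{i-1}\mathbf w^2=P_{i-1}\Big(\mathbf p+\sum_{l<i}\mu_l\mathbf c_l+\tilde{\mathbf z}\Big).$$

So $(\omega_1,V_{i-1},\xi_i)$ is a function of $(\omega_1,\omega_2,\tilde{\mathbf z})$ and is independent of $\nu_i\sim N(0,1)$. Consequently,

$$I(\omega_1;V_i\mid V_{i-1})\le I(\omega_1,V_{i-1},\xi_i;\,\xi_i+\nu_i)=I(\xi_i;\xi_i+\nu_i)\le\tfrac12\ln(1+E\xi_i^2).\tag{7}$$

It remains to charge the $\xi_i$ to the energy. By (4), $\mathbf e_i^T\mathbf y=\xi_i+\mathbf e_i^TD\mathbf z$. The last term has mean zero and involves only the noise from slot $\tau_i$ on, so it is independent of $\xi_i$. Hence $E\xi_i^2\le E(\mathbf e_i^T\mathbf y)^2$.

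For $l>i$ we have $\mathbf e_l\in U_i$, so the vectors $\mathbf e_i$ are orthonormal. Bessel's inequality gives $\sum_iE\xi_i^2\le E_{com}$. There are at most $K$ terms of the form (7), and concavity of the logarithm yields (3).

**Proof (b)** We have $x_2^*=-(A^{-1})_{2,1}b_1-(A^{-1})_{2,2}b_2$. From $\hat x_2$ and $b_2$, node $S_2$ therefore obtains an estimate $\hat b_1$ with

$$E(\hat b_1-b_1)^2\le\epsilon/v.\tag{8}$$

The Gaussian rate-distortion bound gives $I(b_1;V)\ge\frac12\ln(v/\epsilon)$. Combining this with (3) proves (b). ∎

By (b), polylogarithmic energy requires order $\Omega(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ at *each* node. Logarithmic energy requires order $\Omega(\log\epsilon^{-1})$. By (a), an encoder of order $o(T)$ conveys only $o(T)$ nats when the total energy is $O(T)$. This extends the zero-rate results of [3, 8] to such encoders and to arbitrary coding of the feedback.

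We next restrict the kind of operation. The *globally subanalytic* functions are those definable in the real field with restricted analytic functions, $R_{an}$. They are closed under composition. They include all semialgebraic functions, such as products, quotients, roots, signs, projections onto intervals, and scalar quantizers with finitely many thresholds. They also include any function that is analytic near a compact box and is set to zero outside the box. Rounding on the whole line is not among them.

**Theorem 2** *Fix globally subanalytic functions $\varphi_1,\ldots,\varphi_K:R^q\to R$. In the model of Section 2, suppose that $S_1$ obeys (2) with $g_j=\varphi_j(\boldsymbol\ell_j)$. Here $\boldsymbol\ell_j$ is any affine function of $b_1,g_1,\ldots,g_{j-1}$ and the values received by $S_1$ before $t_j$. Let $S_2$ be unrestricted. Then computing an $\epsilon$-minimizer requires*

$$E_{com}\ge\sigma^2(\kappa v/\epsilon-1),$$

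*where $\kappa>0$ depends only on $\varphi_1,\ldots,\varphi_K$, and not on $T$, the coefficients, or $S_2$.*

**Proof** We first reduce the posterior distribution of $\theta:=b_1$ to a form whose dimension does not depend on $T$. We then show that this posterior is usually spread out. We use the following published facts.

* In a globally subanalytic family of subsets of Euclidean space, the parameters for which the volume is finite form a globally subanalytic set. On that set, the volume is a polynomial in globally subanalytic functions and their logarithms [4]. It is therefore definable in the structure $R_{an,\exp}$, which is o-minimal [6].
* In an o-minimal expansion of the real field, one can definably choose a point from each nonempty member of a definable family. For a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone [5, Chapters 3 and 6].

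**Lemma 1** *Fix $\rho>0$ and a globally subanalytic family of maps $F:R\times R^d\to R^m$. Put*

$$\Lambda(\theta,\boldsymbol\zeta)=\mathrm{vol}_d\{\mathbf s:\|F(\theta,\mathbf s)-\boldsymbol\zeta\|\le\rho\},$$

$$\Lambda^+(\boldsymbol\zeta)=\mathrm{vol}_{d+1}\{(\theta,\mathbf s):|\theta|\le1,\ \|F(\theta,\mathbf s)-\boldsymbol\zeta\|\le\rho+1\}.$$

*For $R_0\ge1$ and $h>0$, let $B$ be the set of $\theta\in[-1,1]$ for which some $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|\le R_0$ satisfies*

$$\Lambda^+(\boldsymbol\zeta)<h\Lambda(\theta,\boldsymbol\zeta)<\infty.\tag{9}$$

*Then $B$ has measure at most $C_1R_0h$, where $C_1$ depends only on the family and on $\rho$.*

*Proof of Lemma 1.* Condition (9) is definable in $R_{an,\exp}$. Choose a witness $\boldsymbol\zeta(\theta)$ for each $\theta\in B$, definably in $\theta,R_0,h$ and the parameters of $F$. Then $B$ splits into a uniformly bounded number of points and intervals on which $\Lambda(\theta,\boldsymbol\zeta(\theta))$ and all coordinates of $\boldsymbol\zeta(\theta)$ are monotone.

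Tile $R^m$ by half-open cubes of side $m^{-1/2}$. By monotonicity, each interval splits into at most $1+m(2R_0\sqrt m+1)$ subintervals on which $\boldsymbol\zeta(\theta)$ stays in one cube. It suffices to show that each subinterval has length at most $h$.

Otherwise one of them contains a closed interval $J$ of length $h$. Let $\theta$ be an endpoint of $J$ at which $\Lambda(\theta,\boldsymbol\zeta(\theta))$ is smallest. Since $\|\boldsymbol\zeta(\theta')-\boldsymbol\zeta(\theta)\|\le1$ for $\theta'\in J$,

$$\Lambda^+(\boldsymbol\zeta(\theta))\ge\int_J\Lambda(\theta',\boldsymbol\zeta(\theta'))\,d\theta'\ge h\Lambda(\theta,\boldsymbol\zeta(\theta)).$$

This contradicts (9). ∎

*Reduction of the dimension.* Put $d=Kq$ and $m=1+K+d$. By appending silent slots, we may assume $|\mathcal T_2|\ge d$ and $|\mathcal T_1|\ge K+1$.

The $\boldsymbol\ell_j$ involve at most $d$ linear forms in the vector received by $S_1$. Give that vector orthonormal coordinates $(\mathbf s,\mathbf u)$, with $\mathbf s\in R^d$, such that these forms depend only on $\mathbf s$. Then (5) becomes

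$$\mathbf w^1=\mathbf p+\sum_jg_j(\theta,\mathbf s)\boldsymbol\beta_j+G\mathbf s+H\mathbf u.$$

The matrix $H$ is injective, because $\mathbf w^1$ contains the received values among its entries.

Choose an $m$-dimensional subspace $\mathcal M$ orthogonal to $\mathrm{range}(H)$ such that $\mathcal M\oplus\mathrm{range}(H)$ contains $\mathbf p$, the $\boldsymbol\beta_j$ and $\mathrm{range}(G)$. Let the rows of $Q$ be an orthonormal basis of $\mathcal M$, and define

$$F(\theta,\mathbf s)=Q\mathbf w^1,\qquad\boldsymbol\zeta=Q\mathbf w^2=F(\theta,\mathbf s)+Q\mathbf z.$$

The map $F$ is built from the $\varphi_j$ and a number of real coefficients that depends only on $K$ and $q$. It therefore belongs to a single globally subanalytic family determined by the $\varphi_j$. Also $\mathbf w^2=\mathbf y+(I-D)\mathbf z$, so

$$E\|\boldsymbol\zeta\|^2\le2(E_{com}+m).$$

Given $(\theta,\omega_2)$, multiplying the conditional densities of the slots shows that $\mathbf r$ has density

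$$(2\pi)^{-T/2}\exp\left(-\|\mathbf w^2-\mathbf w^1\|^2/2\right).$$

Here $\mathbf w^2$ is a function of $V$, and $\mathbf w^1$ is a function of $(\theta,\mathbf s,\mathbf u)$. Split the squared norm along $\mathcal M$, along $\mathrm{range}(H)$, and along their common orthogonal complement. The third part depends only on $V$. The second integrates over $\mathbf u$ to a constant. Hence the posterior density of $(\theta,\mathbf s)$ given $V$ is

$$Z(\boldsymbol\zeta)^{-1}\exp\left(-\theta^2/2-\|\boldsymbol\zeta-F(\theta,\mathbf s)\|^2/2\right),\tag{10}$$

where the normalizing constant satisfies $0<Z(\boldsymbol\zeta)<\infty$ almost surely.

*Spread of the posterior.* Apply Lemma 1 with

$$\rho^2=10m,\qquad R_0^2=20(E_{com}+m),\qquad h=(10C_1R_0)^{-1},$$

and put $\Delta^2=10\epsilon/v$. Consider the event

$$\mathcal G=\{|\theta|\le1,\ \theta\notin B,\ \|\boldsymbol\zeta\|\le R_0,\ \|Q\mathbf z\|\le\rho,\ |\hat b_1-\theta|\le\Delta\}.$$

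The first condition has probability above $0.68$. By Lemma 1, Markov's inequality and (8), each of the other four fails with probability at most $0.1$. So $\Pr(\mathcal G)\ge1/4$.

Now fix $V$ with $\|\boldsymbol\zeta\|\le R_0$. By (10),

$$\Lambda^+(\boldsymbol\zeta)\le C_2Z(\boldsymbol\zeta)<\infty,\qquad C_2=e^{(1+(\rho+1)^2)/2}.$$

By Fubini's theorem, $\Lambda(\theta,\boldsymbol\zeta)$ is finite for almost every $\theta\in[-1,1]$. If such a $\theta$ is outside $B$, then $\Lambda(\theta,\boldsymbol\zeta)\le\Lambda^+(\boldsymbol\zeta)/h$. On $\mathcal G$, the variable $\theta$ lies in an interval of length $2\Delta$ determined by $V$. The exponential in (10) is at most one, so

$$\Pr(\mathcal G\mid V)\le\frac{2\Delta\,\Lambda^+(\boldsymbol\zeta)}{h\,Z(\boldsymbol\zeta)}\le20C_1C_2R_0\Delta.$$

Therefore $R_0\Delta\ge(80C_1C_2)^{-1}$. Finally,

$$R_0^2\Delta^2=200(E_{com}+m)\epsilon/v\le200m(E_{com}+1)\epsilon/v,$$

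which proves the theorem. ∎

### 3.1. Extension to the Multiple Node Case

Consider the network of [10] with independent standard Gaussian $b_l$. Node $S_l$ spends energy $E^l_{com}$, and a neighbor $S_k$ hears it in independent Gaussian noise of variance $\sigma_{l,k}^2$. Suppose that one node $S_i$ has order $K$ and that $a_{i,l}\ne0$ for some $l\ne i$. Then $\boldsymbol\delta_i$ is not an eigenvector of $A$, so $v_i:=\sum_{l\ne i}(A^{-1})_{l,i}^2>0$.

Merge all other nodes into one, and regard the noise on their internal links as private randomness. Give each reception on a link incident to $S_i$ its own slot, scaled to unit noise. Least squares applied to the outputs of the merged node estimates $b_i$ with error at most $\epsilon/v_i$. Theorem 1 now gives

$$\sum_{l\text{ adjacent to }i}\left(\frac{E^i_{com}}{\sigma_{i,l}^2}+\frac{E^l_{com}}{\sigma_{l,i}^2}\right)\ge K\left((v_i/\epsilon)^{1/K}-1\right).$$

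If $S_i$ is restricted as in Theorem 2, the left side is also at least $\kappa v_i/\epsilon-1$. One such node therefore forces energy $\Omega(\epsilon^{-1})$ on any fixed network.

## 4. OPTIMUM ENERGY DESIGNS

**Theorem 3** *Consider the model of Section 2.*

(a) *There is an absolute constant $C$ such that, for all $K\ge1$ and $\epsilon\le v/e$, two nodes of order $K$ can compute an $\epsilon$-minimizer with $E_{com}\le C\,\Phi_K(\epsilon)$.*

(b) *For fixed $K$ and $\epsilon\to0$, a node $S_1$ of order $K$ and a node $S_2$ of order $2K$ can do so with $E_{com}=(1+o(1))\Phi_K(\epsilon)$. The transmitter of $S_1$ uses only linear operations and $2(K-1)$ roundings.*

We need a one-way code. The idea of giving wider gaps to more significant digits is due to Taherzadeh and Khandani [13, Theorem 8], whose constant depends on $K$. We add a binary code at each level to make the constant absolute.

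**Lemma 2** *Let $\sigma=1$, $K\ge1$ and $0<\eta\le1$. A standard Gaussian $b$ can be sent in $K$ slots with mean square error at most $\eta$ and energy at most $C_3K\eta^{-1/K}$, where $C_3$ is absolute.*

*Proof.* For $l\ge1$, let $\mathcal C_l\subset\{0,1\}^K$ be a maximal set with pairwise Hamming distances above $2^{-l-1}K$. The Gilbert–Varshamov bound gives $|\mathcal C_l|\ge2^{K(1-H_2(2^{-l-1}))}$, where $H_2$ is binary entropy in bits. With $J$ levels, the product $M=\prod_{l\le J}|\mathcal C_l|$ satisfies

$$M\ge2^{K(J-C_4)},\qquad C_4=\sum_{l\ge1}H_2(2^{-l-1})<\infty.$$

Define gaps $\gamma_l=\sqrt{80\,l\,2^l}$ and amplitudes $\lambda_l=\gamma_l+\sum_{k<l}\lambda_k$. Then

$$\sum_{l\le J}\lambda_l=\sum_{l\le J}2^{J-l}\gamma_l\le C_52^J.$$

Write $i\in\{0,\ldots,M-1\}$ in mixed radix, with level one least significant, and identify its $l$-th digit with a word $\mathbf d_l\in\mathcal C_l$. Encode $i$ as $\sum_l\lambda_l\mathbf d_l$. This costs energy at most $C_5^2K4^J$.

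Suppose that $l$ is the highest level at which $i$ and $i'$ differ. Then $|i-i'|<2^{Kl}$, and there are fewer than $2^{Kl}$ such $i'$. The two codewords differ by at least $\gamma_l$ in more than $2^{-l-1}K$ coordinates, so their squared distance is at least $40Kl$. The nearest-codeword decision $\hat i$ thus equals $i'$ with probability at most $e^{-5Kl}$. For every $i$,

$$E|\hat i-i|^4\le\sum_{l\ge1}(2/e)^{5Kl}<1.\tag{11}$$

To send $b$, put $u=(1+e^{-b})^{-1}$ and encode $i=\lfloor Mu\rfloor$. The receiver forms $\hat u=(\hat i+\frac12)/M$ and $\hat b=\ln(\hat u/(1-\hat u))$. Let $W=M|\hat u-u|\le|\hat i-i|+\frac12$. Both $\hat u$ and $1-\hat u$ are at least $1/(2M)$, so

$$u\le(1+2W)\hat u,\qquad1-u\le(1+2W)(1-\hat u).$$

Using $|\ln(x/x')|\le|x-x'|/\min(x,x')$, we obtain

$$|\hat b-b|\le\frac{W(1+2W)}M\left(\frac1u+\frac1{1-u}\right)=\frac{W(1+2W)}M(2+2\cosh b).$$

By (11), $E(\hat b-b)^2\le C_6/M^2$ for an absolute $C_6\ge1$. Take the least $J$ with $C_64^{-K(J-C_4)}\le\eta$. Then $4^J\le4^{C_4+1}C_6\eta^{-1/K}$, which gives the energy bound. ∎

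**Proof of Theorem 3(a)** Each node sends its $b_i$ by Lemma 2 with $\eta=\epsilon/(2v)$, taking the $K$ coordinates of the codeword as its $g_j$. Each then substitutes its estimate of the other coefficient into $-A^{-1}\mathbf b$. The total error is at most $\epsilon$, and the energy is at most $4C_3Ke^{L/K}$, where $L=\ln(v/\epsilon)\ge1$.

If $K\le L$, then $Ke^{L/K}\le2\Phi_K(\epsilon)$. If $K>L$, use only $K'=\lceil L\rceil$ slots per node. Then $K'e^{L/K'}\le2eL\le2e\,\Phi_K(\epsilon)$.

**Proof (b)** We use the Schalkwijk–Kailath recursion [12] with modulo feedback as in [1]. We also quantize the feedback, so that its noise can be removed at negligible cost.

Let $\theta=b_1$ and $\eta=\epsilon/v$, and now let $L=\lceil\ln(1/\eta)\rceil$. Define $P$ by $P^{-K}=\eta(1-2/L)$, and put $s_j=P^{-j/2}$. Write $[x]=\lfloor x+\frac12\rfloor$, and let $\langle x\rangle=x-L^2[x/L^2]$ be the centered residue modulo $L^2$.

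Node $S_1$ first sends $\sqrt P g_1$ with $g_1=\theta$. Node $S_2$ divides the received value by $\sqrt P$ to obtain $\theta_1$. For $j=1,\ldots,K-1$ they proceed as follows.

1. $S_2$ computes $i_j=[L\theta_j/s_j]$ and sends $L\langle i_j\rangle$.
2. $S_1$ receives $r$, computes $g_{j+1}=\langle L\theta/s_j-[r/L]\rangle/L$, and sends $\sqrt P g_{j+1}$.
3. $S_2$ receives $r'$ and sets $\theta_{j+1}=s_j(i_j/L+r'/\sqrt P)$.

Let $n_j$ be the noise in the $j$-th transmission of $S_1$. Let $\mathcal E$ be the event that all $2K-1$ noise samples have magnitude below $L/4$. Its complement has probability at most $4Ke^{-L^2/32}$, which decays faster than any power of $\eta$.

We claim that $\theta_j=\theta+s_jn_j$ on $\mathcal E$. This holds for $j=1$. If it holds for $j$, then

$$[r/L]=\langle i_j\rangle,\qquad|L\theta/s_j-i_j|\le L|n_j|+\tfrac12<L^2/2.$$

Hence $g_{j+1}=\theta/s_j-i_j/L$, which gives the claim for $j+1$. It also gives $|g_{j+1}|\le|n_j|+1/(2L)$ on $\mathcal E$.

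On every outcome, $|g_{j+1}|\le L/2$, and therefore $|\theta_K-\theta|\le KL+\sum_j|n_j|$. Applying the Cauchy–Schwarz inequality on the complement of $\mathcal E$, we get

$$Eg_j^2\le1+o(1),\qquad E(\theta_K-\theta)^2\le P^{-K}+o(\eta/L).$$

Finally, $S_2$ sends $b_2$ by Lemma 2 in $K+1$ slots with error $\eta/L$. The total error in $\mathbf x^*$ is then at most $v\eta=\epsilon$ for small $\epsilon$. Node $S_2$ sends $2K$ symbols in all, so it has order $2K$. The energy is at most

$$KP(1+o(1))+KL^6+C_3(K+1)(L/\eta)^{1/(K+1)}=(1+o(1))K\eta^{-1/K}.$$

Theorem 1 gives the matching lower bound. ∎

## 5. A NUMERICAL EXAMPLE

Take the matrix simulated in [10], with diagonal entries $2.1$ and off-diagonal entries $1$, and let $\sigma=1$. Then $v\approx0.086$. The table evaluates the lower bound at $\epsilon=10^{-12}v$; it does not report a simulation.

| $K$ | 1 | 2 | 3 | 4 | 6 | 12 | $\infty$ |
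|---|---|---|---|---|---|---|---|
| $\Phi_K(\epsilon)$ | $1.0\cdot10^{12}$ | $2.0\cdot10^6$ | $3.0\cdot10^4$ | 3996 | 594 | 108 | 27.6 |

Most of the possible saving comes from the first few nonlinear operations.

## 6. CONCLUSION AND FUTURE WORK

For quadratic costs with a known Hessian and Gaussian data and noise, the node of lower order $K$ determines the minimum energy within an absolute constant: it is $\Theta(\Phi_K(\epsilon))$ for $\epsilon\le v/e$. Neither further linear rounds nor a more capable partner can bring the energy below $\Phi_K(\epsilon)$. A fixed list of globally subanalytic operations leaves the $\Omega(\epsilon^{-1})$ bound of Razavi and Luo intact.

Three questions remain. Our proof gives no explicit value of $\kappa$ in Theorem 2. We have not found the leading constant when both nodes have the same order. Finally, our designs use the whole Hessian, so it is natural to ask for matching designs when each node knows only its own row, or when the cost is not quadratic.
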